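# Relating approximate independence to fit; Undirected, directed acyclic and chain graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a graph from conditional independence facts can check those facts only up to some error. This paper asks how small the error, measured by conditional mutual information, must be to guarantee that a discrete distribution is within total variation $\eta$ of one that satisfies the facts exactly. For a directed acyclic graph on $n$ vertices, an error below $2\eta^2/n$ is known to suffice. We show that for every fixed chain graph not equivalent to a directed acyclic graph, and every fixed $\eta\le10^{-10}$, the threshold is $\exp(-\exp(r^{\Theta(1)}))$, where $r$ is the number of states per variable. For $n$ binary variables and any fixed $0<\eta<1$, the worst case is $\exp(-\exp(\exp(\Theta(n))))$, and it occurs for undirected graphs of fixed degree. If the degree is fixed and all single-variable conditional probabilities are bounded below by a constant, an error polynomially small in $n$ and exponentially small in the treewidth of the chain components suffices. This exponential dependence is necessary in the worst case.

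## 1 Introduction

Meek (1995) compares undirected, directed acyclic and chain graph models and gives algorithms that learn each from conditional independence facts. His analysis assumes that the facts are reported without error and are exactly those of some graph. He closes by asking for an evaluation of this way of selecting models, especially chain graphs. Studený and Bouckaert (1998) later showed that every chain graph has a distribution with exactly its facts. A test, however, can show only that a fact is nearly true. This paper determines how nearly true the facts of a graph must be before the graph is guaranteed to fit.

For directed acyclic and decomposable models the chain rule gives the answer; see Chow and Liu (1968) and Narasimhan and Bilmes (2004). Work on other models has dealt with neighboring questions. Moussouris (1974) and Geiger, Meek and Sturmfels (2006) show that exact facts need not imply a factorization. Kenig and Suciu (2020) and Kenig (2023) ask when approximate facts imply other approximate facts, and Kenig shows that the intersection property has no linear approximate form. A gap between approximate and exact Markov structure is also known for quantum states (see Sutter 2018). Here *every* fact of the graph is assumed to hold approximately, and *every* distribution satisfying the facts exactly is admitted as a fit, whether or not it factorizes.

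The main result is Theorem 6. For any chain graph that is not equivalent to a directed acyclic graph, a fit to within a small fixed distance requires an accuracy that is doubly exponential in a power of the number of states. Such an accuracy also suffices. Theorem 3 treats binary variables, and Theorems 8 and 9 treat distributions whose conditional probabilities are bounded below. The main construction combines three ideas from other subjects: repeated squaring in binomial equations (Mayr and Meyer 1982), the refreshing of secret shares (Herzberg et al. 1995), and self-correction (Blum, Luby and Rubinfeld 1993).

## 2 Notation and definitions

A *chain graph* $G$ has $n$ vertices, directed and undirected edges, and no cycle that follows the directions and includes a directed edge. Its *components* are the connected components of its undirected edges. The *boundary* of a vertex is $bd(\alpha)=\{\beta\mid\beta\to\alpha\text{ or }\beta-\alpha\}$, and $cl(\alpha)=bd(\alpha)\cup\{\alpha\}$. The set of parents of a component $\tau$ is $pa(\tau)$. The *anterior set* $an(A)$ is the smallest superset of $A$ that contains the boundary of each of its members. The *moral graph* $G^m$ is formed by making each set $pa(\tau)$ complete and dropping all directions.

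For disjoint sets, *Lauritzen's rule* gives the fact $G\vdash A\perp\!\!\!\perp B|S$ if and only if $S$ separates $A$ from $B$ in $(G_{an(A\cup B\cup S)})^m$. Two graphs are *equivalent* if they have the same facts. All variables have finitely many states. $Global(G)$ is the set of distributions on the given state space that satisfy every fact of $G$. It contains the set that Meek calls $Markov^+(G)$.

Logarithms are natural. We write $\|P-Q\|=\frac12\sum|P(x)-Q(x)|$, and $I(A;B|S)$ for conditional mutual information under $P$. Pinsker's inequality gives

$$\sum P(x_B,x_S)\,\big|P(x_A|x_B,x_S)-P(x_A|x_S)\big|\le\sqrt{2I(A;B|S)}.\tag{1}$$

**Definition 1** *The* defect *of $P$ and its* distance *from the model are*
$$\delta_G(P)=\max\{I(A;B|S)\mid G\vdash A\perp\!\!\!\perp B|S\},\qquad d_G(P)=\min_{Q\in Global(G)}\|P-Q\|.$$

**Definition 2** *The* tolerance *$tol(G,r,\eta)$ is the infimum of $\delta_G(P)$ over distributions with $r$ states per variable and $d_G(P)\ge\eta$.*

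Thus a defect below the tolerance guarantees a distance below $\eta$. In an undirected graph the maximum defining the defect is attained when $A,B,S$ partition the vertices, since enlarging $A$ or $B$ cannot decrease the information.

**Theorem 1** *There is an absolute constant $C$ such that, for every chain graph $G$, $r\ge2$ and $0<\eta<1$,*
$$tol(G,r,\eta)\ge(\eta/2)^{\exp(Cr^{2n})}.$$

Proof — Let $N=r^n$. Let $F(P)$ be the sum, over all facts of $G$ and all states, of
$$\big(P(x_A,x_B,x_S)P(x_S)-P(x_A,x_S)P(x_B,x_S)\big)^2.$$
This is a quartic in the $N$ probabilities, with integer coefficients of $O(\log N)$ bits. Its zeros in the simplex form $Global(G)$. There are at most $4^n\le N^2$ facts, so $F(P)\le2N^2\delta_G(P)$ by (1).

Let $K$ be the set of distributions whose squared Euclidean distance from every such zero is at least $1/\lceil N/\eta^2\rceil$. It is compact and contains every $P$ with $d_G(P)\ge\eta$. We may assume that it is nonempty, and then $\min F(K)>0$.

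The set $F(K)$ is defined by a formula with two blocks of $N$ quantified variables, degrees at most four, and coefficients of $\ell=O(\log(N/\eta))$ bits. By quantifier elimination (Basu, Pollack and Roy 2006, Theorem 14.16), it is also defined by sign conditions on univariate integer polynomials with coefficients of $\ell\,2^{O(N^2)}$ bits. Its minimum is a boundary point, hence a nonzero root of one of these polynomials. Cauchy's root bound gives $\min F(K)\ge2^{-\ell\,2^{O(N^2)}}$, and the theorem follows. □

## 3 Undirected graphical models (ugs)

We begin with the four-cycle, whose vertices are numbered modulo 4. A *table* is a nonnegative function on the joint states, or *cells*, of the four variables. A *slice* is the matrix obtained by fixing two opposite variables. A table is *exact* if every slice has rank at most one. The distributions in the four-cycle model are the exact tables with sum one. Exactness is preserved by scaling and by restricting each variable to a subset of its states.

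Put $\varepsilon(r)=\exp(-\exp(r^{1/10}/10))$.

**Theorem 2** *For all large $r$ there is a distribution $P$ of variables $Y_1,\dots,Y_4$, with $r$ states each, such that*

*(i) $I(Y_1;Y_3|Y_2,Y_4)$ and $I(Y_2;Y_4|Y_1,Y_3)$ are at most $\varepsilon(r)$,*

*(ii) $Y_3$ and $Y_4$ are independent, and*

*(iii) $\sum|P-Q|\ge10^{-9}$ for every exact table $Q$.*

### 3.1 A table that is nearly exact

Fix $T\ge2$ and let $q=2T$. For nonnegative sequences $u,v$ indexed by $\mathbb Z_q$, consider

$$M^1_t=\begin{pmatrix}u_t&u_{t+1}\\ v_t&u_t\end{pmatrix},\qquad M^2_t=\begin{pmatrix}2u_t&u_t\\ u_{t+T}&u_{t+T}\end{pmatrix}.$$

If all these matrices are singular, then $u_t>0$ implies $u_{t+1}>0$, while $u_0u_T=0$. Hence $u_0=0$. We take instead

$$u_t=2^{-(3/2)^t}\quad(0\le t\le T-1),\qquad v_t=2^{-(3/2)^t/2}\quad(0\le t\le T-2),$$

with all other terms zero. Then $u_0=1/2$, each sequence has sum at most 5, and the only nonsingular matrix is $M^1_{T-1}=\mathrm{diag}(u_{T-1},u_{T-1})$.

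We build these matrices into a table. The difficulty is that an exact table might escape the equation for one value of $t$ by changing very little mass. To prevent this, $t$ is hidden from every adjacent pair of variables, and the same heavy cells enforce the equations for all $t$.

**Shares.** For $z\in\mathbb Z_q^4$ let $|z|=z_1+z_2+z_3+z_4$ and $z[i]=(z_{i-1},z_i)$. Opposite pairs $z[i],z[i+2]$ determine $z$. Adjacent pairs $z[i],z[i+1]$ involve only three of its four entries.

**Wires and runs.** A *wire* is one of the eight triples $w=(g,j,l)\in\{1,2\}^3$. Entry $(j,l)$ of $M^g_t$ has the form $\lambda f_{t+s}$, where $f\in\{u,v\}$, $s\in\{0,1,T\}$ and $\lambda\in\{1,2\}$ depend only on $w$.

A *run* of $w$ is a pair $z,y\in\mathbb Z_q^4$ with $|y|=s$. It determines nine cells $x^0,\dots,x^8$, called its *stages*. Three of these are

$$\begin{aligned}x^0&=\big((g,z[1]),\ (gj,z[2]),\ (g,z[3]),\ (gl,z[4])\big),\\ x^4_i&=(w,z[i],y),\\ x^8_i&=(f,(z+y)[i]).\end{aligned}$$

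The first entry of each coordinate is a formal symbol, its *tag*. The other stages are obtained by changing $x^0$ into $x^4$, and then $x^4$ into $x^8$, one coordinate at a time in the order $1,2,3,4$.

*Step* $m$ leads from $x^{m-1}$ to $x^m$ and changes coordinate $i\equiv m\pmod 4$. Both cells lie in the slice that fixes coordinates $i-1$ and $i+1$. The *kind* of a slice consists of its two fixed positions and their tags.

| $h$ | tags of $x^h$ | kind of step $h$ |
|---|---|---|
| 0 | $g,\ gj,\ g,\ gl$ | |
| 1 | $w,\ gj,\ g,\ gl$ | positions 2, 4; tags $gj,gl$ |
| 2 | $w,\ w,\ g,\ gl$ | positions 1, 3; tags $w,g$ |
| 3 | $w,\ w,\ w,\ gl$ | positions 2, 4; tags $w,gl$ |
| 4 | $w,\ w,\ w,\ w$ | positions 1, 3; tags $w,w$ |
| 5 | $f,\ w,\ w,\ w$ | positions 2, 4; tags $w,w$ |
| 6 | $f,\ f,\ w,\ w$ | positions 1, 3; tags $f,w$ |
| 7 | $f,\ f,\ f,\ w$ | positions 2, 4; tags $f,w$ |
| 8 | $f,\ f,\ f,\ f$ | positions 1, 3; tags $f,f$ |

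Table 1: The stages of a run

Different steps and different wires have different kinds, except that wires with the same $f$ share the kind of step 8.

**Blocks.** Introduce one new state, a *star*, for each kind in Table 1. Fix a wire, a step $m$ changing coordinate $i$, and $h\in\{m-1,m\}$. Values of two adjacent coordinates are *compatible* if they occur together at stage $h$ of some run of the wire. The *block* $R(m,h)$ consists of the cells in which $x_{i-1}$ and $x_{i+1}$ are each compatible with $x_i$, and $x_{i+2}$ is the star of this step. Wires with the same $f$ share the block $R(8,8)$. Otherwise the blocks are disjoint.

Coordinate $x_i$ has $q^5$ possible values if it carries $y$, and $q^2$ otherwise. Each value is compatible with $q$ values of a neighbor, or with $q^4$ values if the neighbor carries $y$ and $x_i$ does not. Therefore

$$|R(1,0)|=|R(8,8)|=q^4,\qquad|R(4,3)|=|R(5,5)|=q^{10},$$

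and all other blocks have $q^7$ cells.

**Weights.** Define a table $W$ as follows.

- Each cell of $R(m,h)$ has weight $\gamma(m,h)=1/|R(m,h)|$, except that $\gamma(1,0)=\lambda q^{-4}$.
- Stage $h$ of a run has weight $\pi_hf_{|z|+s}$, where $\pi_0=\lambda q^{-6}$, $\pi_4=\pi_8=q^{-6}$, and $\pi_h=q^{-9}$ otherwise.
- Every other cell has weight zero.

Runs that share a cell prescribe the same weight for it. The block sizes give

$$\gamma(m,m-1)/\gamma(m,m)=\pi_{m-1}/\pi_m\qquad(1\le m\le8).\tag{2}$$

The blocks have total weight at most 129. Each of the nine stages of each wire has total weight at most 5. Hence $1\le\sum W\le500$. Each variable has at most $9q^5$ states.

**Fact 1** *The only slices of $W$ of rank greater than one are $q^3$ copies of $q^{-6}M^1_{T-1}$, padded with zeros.*

Proof — Each block cell lies in one slice that fixes its star and one slice of the kind of its step. Together with Table 1, this leaves six cases.

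(Case i) A star is fixed. The star and the tag of the opposite coordinate identify a single block. The slice is constant on a product set and zero elsewhere.

(Case ii) The kind is that of step $m$, with $2\le m\le7$. Index the rows by $x_{i+2}$ and the columns by $x_i$. At least one fixed coordinate carries $y$, so at most one run meets the slice. If none does, only the star row can be nonzero. Otherwise the two cells of the run occupy one further row. In each of the two blocks, compatibility with the fixed coordinates determines $x_i$, so the star row occupies the same two columns. The rows are proportional by (2).

(Case iii) The kind is that of step 1. The fixed coordinates determine $w$ and $z$. The run cells lie in one row, in the column $(g,z[1])$ and the columns $(w,z[1],y)$ with $|y|=s$. The star row occupies the same columns, and (2) applies.

(Case iv) The kind is that of step 8. The fixed coordinates determine $f$ and $z'=z+y$. The run cells lie in one row. Their columns are $(f,z'[4])$ and, for every wire $w$ with this $f$ and every admissible $y$, $(w,(z'-y)[4],y)$. All their weights have the common factor $f_{|z'|}$. The star row occupies the same columns, and (2) applies.

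(Case v) Positions 2 and 4 are fixed with tags $f,f$. The slice has at most one nonzero cell.

(Case vi) Positions 1 and 3 are fixed with tags $g,g$. They determine $z$, and the slice is $q^{-6}M^g_{|z|}$, padded with zeros. □

### 3.2 The distance to exact tables

Write $a\approx_\theta b$ for $e^{-\theta}b\le a\le e^\theta b$. This allows $a=b=0$. Given an exact table $Q$, call a cell *accurate* if $Q\approx_{0.001}W$ there.

**Fact 2** *For every exact table $Q$, the inaccurate cells have total $W$-weight greater than $0.001$.*

Proof — Suppose not. Each block has constant cell weights and total weight at least one, so at most a fraction $0.001$ of its cells are inaccurate.

*Correcting the block cells.* Fix a wire and any $t$, and choose a run uniformly subject to $|z|=t$. For a step $m$ and $h\in\{m-1,m\}$, the *shadow* of $x^h$ is the cell of $R(m,h)$ obtained by putting the star in position $i+2$.

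Two adjacent coordinates of $x^h$ depend only on $y$ and three entries of $z$. Their joint law is therefore the same as for an unconditioned run. That law is uniform on compatible pairs, since the coordinates are affine functions of the run. So $x_i$ is uniform, and given $x_i$, each of its neighbors separately is uniform on its compatible values.

Draw new compatible values $x'_{i-1}$ and $x'_{i+1}$, independently and uniformly. Together with $x_i$ and the star, each of the pairs

$$(x_{i-1},x'_{i+1}),\qquad(x'_{i-1},x_{i+1}),\qquad(x'_{i-1},x'_{i+1})$$

gives a uniformly distributed cell of $R(m,h)$. With probability at least $0.997$ all three cells are accurate. They form a $2\times2$ submatrix of a slice with the shadow. Since $Q$ is exact, their accuracy forces $Q\approx_{0.003}W$ at the shadow.

Call a run *good* if this relation holds at all sixteen of its shadows. For every wire and every $t$, at least 95% of the runs with $|z|=t$ are good.

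*Following a good run.* The cells $x^{m-1},x^m$ and their two shadows for step $m$ also form a $2\times2$ submatrix of a slice. Exactness and (2) give

$$Q(x^{m-1})/\pi_{m-1}\approx_{0.006}Q(x^m)/\pi_m.$$

On a good run, any two of the nine numbers $Q(x^h)/\pi_h$ are therefore related by $\approx_{0.048}$.

*Reading off two sequences.* Given $f$ and $t$, choose a wire with this $f$. By averaging, there is a $z$ with $|z|=t-s$ for which at least 95% of the runs $(z,y)$ are good. Let $\hat f_t=Q(x^0)/\pi_0$ for this $z$. As $y$ varies, $z'=z+y$ ranges once over all vectors with $|z'|=t$. Hence at least 95% of the stage 8 cells with tag $f$ and $|z'|=t$ satisfy $Q/\pi_8\approx_{0.048}\hat f_t$. Call such cells *typical*.

Now fix $g$ and $t$. Choose $z$ uniformly with $|z|=t$, and choose a uniform $y$ for each of the four wires $(g,j,l)$. With probability at least $1-4(0.05+0.05)>0$, all four runs are good and end in typical cells. In that event the four values $q^6Q(x^0)$ are related by $\approx_{0.096}$ to the entries of $M^g_t$ formed from $\hat u$ and $\hat v$. These four cells lie in one slice, so their determinant is zero. Thus, for every $t$,

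$$\hat u_t^2\approx_{0.384}\hat u_{t+1}\hat v_t,\qquad2\hat u_t\hat u_{t+T}\approx_{0.384}\hat u_t\hat u_{t+T}.$$

By the first relation, $\hat u_t>0$ implies $\hat u_{t+1}>0$. Since $\log2>0.384$, the second gives $\hat u_0\hat u_T=0$. Hence $\hat u_0=0$.

Finally, take a uniform run of the wire $(1,1,1)$ with $|z|=0$. Its stage 4 cell is uniform on a set of equally weighted cells of total weight $u_0=1/2$. With probability at least $1-0.002-0.05-0.05$, that cell is accurate, the run is good, and its end is typical. This forces $\hat u_0>0$, a contradiction. □

Proof of Theorem 2 — Let $P_0=W/\sum W$. By Fact 1, one of its two conditional informations is zero and the other is at most
$$2q^{-3}u_{T-1}\log2\le2^{-(3/2)^{T-1}}.$$
At an inaccurate cell, $|W-Q|\ge W/2000$. By Fact 2 and scaling, $\sum|P_0-Q|\ge10^{-9}$ for every exact $Q$.

To obtain (ii), let $X$ have law $P_0$ and identify the states of $X_4$ with a cyclic group. Let $\xi$ be uniform on this group and independent of $X$, and put

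$$Y=\big((X_1,\xi),\ (X_2,\xi),\ X_3,\ X_4+\xi\big).$$

Then $Y_3$ and $Y_4$ are independent. Each opposite pair determines $\xi$, so the two conditional informations are unchanged. Restricting an exact table to one value of $\xi$ in the first two coordinates gives an exact table. Summing the bound for $P_0$ over these values gives (iii).

Each variable has at most $81q^{10}$ states. Take $T=\lfloor r^{1/10}/4\rfloor$ and add states of probability zero. Then (i) holds for large $r$, because $\frac14\log\frac32>\frac1{10}$. □

### 3.3 Binary variables and fixed degree

Disjoint copies turn a small fixed distance into a large one.

**Fact 3** *Let $G'$ consist of $L$ disjoint copies of an undirected graph $G$, and let $d_G(P)\ge\theta$. The product $P'$ of $L$ copies of $P$ has $\delta_{G'}(P')\le L\delta_G(P)$ and $d_{G'}(P')\ge1-(1-\theta^2)^{L/2}$.*

Proof — Information adds over independent copies. Every member of $Global(G')$ is a product of members of $Global(G)$. The quantity $\sum\sqrt{PQ}$ multiplies over products and lies between $1-\|P-Q\|$ and $\sqrt{1-\|P-Q\|^2}$. □

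We use two standard existence results, each valid for all large even $N$.

*Codes* (Sipser and Spielman 1996). There are constants $\rho>0$ and $\ell$, and a code of at least $2^{N/2}$ binary words of length $N$ defined by parity checks, with the following properties. Each check involves at most $\ell$ positions, and each position is in at most $\ell$ checks. Every nonempty set of at most $\rho N$ positions meets some check exactly once.

*Expanders* (Bollobás 1980; Friedman 2008). For every $\rho>0$ there are a constant $d\ge100$ and a triangle-free $d$-regular graph $H$ on $N$ vertices whose nontrivial eigenvalues are at most $\rho d$ in absolute value. By the expander mixing lemma, the number of edges from a set $A$ to a set $B$ is at least

$$d|A||B|/N-\rho d\sqrt{|A||B|}.\tag{3}$$

**Theorem 3** *There is a constant $k$ with the following property. For every $0<\eta<1$ there is a $c>0$ such that, for all large $n$, some undirected graph $G$ with $n$ vertices and degree at most $k$ has*
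$$tol(G,2,\eta)\le\exp(-\exp(\exp(cn))).$$

Proof — Take the code and an expander with the same $\rho$. Form four layers of $N$ vertices, indexed modulo 4. Within a layer, join positions that share a check or are adjacent in $H$. Between consecutive layers, join positions adjacent in $H$. The degree is bounded. Apply Theorem 2 with $r=2^{N/2}$, and write $Y_i$ on layer $i$ as a codeword.

Under any $Q\in Global(G)$ the four layers form an exact table, and so does its restriction to codewords. The distance is therefore at least $5\cdot10^{-10}$.

To bound the defect, let $A,B,S$ be a partition with no edge from $A$ to $B$. Call a layer *$A$-heavy* if it has more than $\rho N$ members of $A$. In a layer that is not $A$-heavy, the bits in $A$ can be recovered one at a time from $X_S$. Indeed, some check contains exactly one unrecovered bit, and that check contains no member of $B$. The same holds with $A$ and $B$ exchanged. So $I(A;B|S)=0$ unless there are both an $A$-heavy layer and a $B$-heavy layer.

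By (3), such layers must be opposite. Say layer 1 is the only $A$-heavy layer and layer 3 is the only $B$-heavy layer. Then $X_S$ is equivalent to $(Y_2,Y_4,\phi(Y_1),\psi(Y_3))$ for some functions $\phi,\psi$. The chain rule gives

$$I(A;B|S)\le I(Y_1;Y_3|Y_2,Y_4,\phi(Y_1),\psi(Y_3))\le I(Y_1;Y_3|Y_2,Y_4)\le\varepsilon(2^{N/2}).$$

Apply Fact 3 with $L$ depending only on $\eta$, and add isolated vertices as needed. □

By Theorem 1, no chain graph on $n$ binary variables has a smaller tolerance, up to the constant $c$.

## 4 Directed acyclic graphs (dags)

The directed case is well known and is included for comparison.

**Theorem 4 (Folklore)** *If $G$ is equivalent to a directed acyclic graph then $d_G(P)\le\sqrt{n\delta_G(P)/2}$. Hence $tol(G,r,\eta)\ge2\eta^2/n$ for every $r$.*

Proof — We may take $G$ to be directed. The distribution $Q=\prod_\alpha P(x_\alpha|x_{bd(\alpha)})$ lies in $Global(G)$ (Lauritzen et al. 1990). Order the vertices so that parents come first. The Kullback–Leibler divergence from $P$ to $Q$ is the sum, over $\alpha$, of the information between $\alpha$ and its other predecessors given $bd(\alpha)$. This is at most $n\delta_G(P)$, and Pinsker's inequality applies. □

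## 5 Chain graphs

The *closure graph* of a component $\tau$ is $(G_{\tau\cup pa(\tau)})^m$. It has the adjacencies of $G$, with $pa(\tau)$ made complete.

**Theorem 5 (Andersson, Madigan and Perlman 1997)** *A chain graph is equivalent to a directed acyclic graph if and only if all its closure graphs are chordal.*

We use this criterion because the condition in Theorem 14 of Meek (1995) is not sufficient. The graph with edges $\alpha-\beta$, $\alpha\to\gamma$, $\beta\to\zeta$ and $\gamma-\zeta$ meets that condition but is equivalent to the four-cycle.

**Theorem 6** *Let $G$ be a chain graph that is not equivalent to a directed acyclic graph, and let $0<\eta\le10^{-10}$. For an absolute constant $C$ and all large $r$,*
$$\exp(-\exp(Cr^{2n}))\le tol(G,r,\eta)\le\exp(-\exp(r^{1/10}/10)).$$

Proof — The first inequality follows from Theorem 1. For the second, Theorem 5 gives a chordless cycle $\alpha_1,\dots,\alpha_p$, with $p\ge4$, in the closure graph of some $\tau$. Since $pa(\tau)$ is complete in that graph, we can number the cycle so that only $\alpha_{p-1}$ and $\alpha_p$ can lie outside $\tau$. With $Y$ as in Theorem 2, define $P$ by

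$$X_{\alpha_1}=Y_1,\qquad X_{\alpha_2}=Y_2,\qquad X_{\alpha_3}=\dots=X_{\alpha_{p-1}}=Y_3,\qquad X_{\alpha_p}=Y_4,$$

and set all other variables to a fixed state 0. Suppose that $G\vdash A\perp\!\!\!\perp B|S$.

(Case i) $A\cup B\cup S$ misses $\tau$. The only nonconstant variables that can occur are $X_{\alpha_{p-1}}$ and $X_{\alpha_p}$. They are independent, so $I(A;B|S)=0$.

(Case ii) $A\cup B\cup S$ meets $\tau$. The moral graph in Lauritzen's rule then contains the cycle. Discard the constant variables and enlarge the separation to a partition of the cycle. If $S$ contains a copy of $Y_3$, move all the copies into $S$, which leaves the information unchanged. Otherwise the copies lie on one side, since they are connected. In either event we have a separation of the four-cycle, and $I(A;B|S)\le\varepsilon(r)$.

Thus $\delta_G(P)\le\varepsilon(r)$. Now let $O$ be the set of vertices of the closure graph that are off the cycle. In the moral graph of $an(\tau)$, the neighbors of a member of $\tau$ are its boundary. Therefore

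$$G\vdash\alpha_1\perp\!\!\!\perp\alpha_3\,|\,\{\alpha_2,\alpha_p\}\cup O,\qquad G\vdash\alpha_2\perp\!\!\!\perp\alpha_p\,|\,\{\alpha_1,\alpha_3\}\cup O.$$

For $Q\in Global(G)$ the table $Q(x_{\alpha_1},x_{\alpha_2},x_{\alpha_3},x_{\alpha_p},X_O=0)$ is consequently exact. The corresponding table for $P$ is the law of $Y$. By Theorem 2, $2\|P-Q\|\ge10^{-9}$. □

### 5.1 Learning chain graphs

Requiring the dependences of the graph to be clearly visible does not remove the problem.

**Theorem 7** *Let $G$ be as in Theorem 6. There are $c,\kappa>0$ such that, for all large $r$, some strictly positive $P$ with $r$ states per variable has $d_G(P)\ge10^{-10}$ and, for nonempty $A$ and $B$,*
$$I(A;B|S)\le\exp(-\exp(cr^{1/10}))\ \text{ if }G\vdash A\perp\!\!\!\perp B|S,\qquad I(A;B|S)\ge\kappa\ \text{ otherwise}.$$

Proof — Studený and Bouckaert (1998) give a distribution $F$ with finitely many states whose independence facts are exactly those of $G$. Draw independently from $F$ and from the distribution in Theorem 6, and pair the two values at each vertex. The number of states grows by a constant factor, and the informations add.

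In the last paragraph of the preceding proof, also fix the $F$-values at $O\cup\{\alpha_1,\alpha_2,\alpha_3,\alpha_p\}$. Each resulting table is exact. Summing over these values again gives distance at least $5\cdot10^{-10}$. By continuity, mixing in a small enough amount of the uniform distribution gives strict positivity and keeps the stated bounds. □

Suppose that independence is declared whenever the information is below a threshold lying between these two bounds. Then every correct algorithm for learning from independence facts returns the equivalence class of $G$, although no distribution in its model is closer than $10^{-10}$ to $P$. By Pinsker's inequality, a test of any one fact of $G$ from $N$ observations has power at most $\sqrt{N\delta_G(P)/2}$ above its size. In contrast, the empirical distribution of $O(r^n)$ observations reveals the lack of fit.

### 5.2 Relating independence and fit under positivity

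Call $P$ *$b$-positive*, where $0<b\le1/2$, if every state of every variable has probability at least $b$ given any values of the others. Then $P(x_A|x_B)\ge b^{|A|}$ for disjoint $A$ and $B$.

A *tree decomposition* is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one. The next proof builds potentials from local conditional probabilities, as Abbeel, Koller and Ng (2006) do.

**Theorem 8** *Let the chain graph $G$ have degree at most $k$ and components of treewidth at most $\omega$. For every $b$-positive $P$ there is a strictly positive $Q\in Global(G)$ with*
$$\|P-Q\|\le n^Cb^{-C(k+1)(\omega+1)}\sqrt{\delta_G(P)},$$
*where $C$ is an absolute constant.*

Proof — Put $L=(k+1)(\omega+1)$ and $\delta=\delta_G(P)$. Call a quantity *small* if its mean absolute value under $P$ is at most $n^{O(1)}b^{-O(L)}\sqrt\delta$. Let $A,R,U$ be disjoint, let $S\subseteq R\cup U$, and suppose that $G\vdash A\perp\!\!\!\perp(R\cup U)\setminus S\,|\,S$. Then (1) and $b$-positivity give

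$$\sum_{x_U}P(x_U)\max_{x_A,x_R}\left|\log\frac{P(x_A|x_R,x_U)}{P(x_A|x_S)}\right|\le b^{-|A|-|R|}\sqrt{2\delta}.\tag{4}$$

Order the components so that parents come first. Fix $\tau$, let $U$ be the union of the earlier components, and write $z=x_U$. We construct a positive conditional distribution $Q_\tau(x_\tau|z)$ that factorizes over complete sets of the closure graph and is at small distance from $P(x_\tau|z)$. The product of the $Q_\tau$ lies in $Global(G)$ by the factorization theorem of Frydenberg (1990). Its distance from $P$ is at most the sum of the mean distances.

*A decomposable approximation.* Take a tree decomposition of $G_\tau$ with at most $n$ bags, each of size at most $\omega+1$. Add to each bag the neighbors in $\tau$ of its members. The result is a tree decomposition with bags of size at most $L$, and each set $cl(\alpha)\cap\tau$ lies in a bag.

Choose a root. Let $S_B$ be the intersection of bag $B$ with its parent, taken to be empty at the root, and put
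$$J_z(x_\tau)=\prod_BP(x_{B\setminus S_B}|x_{S_B},z).$$
This does not depend on the root. As in Theorem 4, the mean divergence from $P(\cdot|z)$ to $J_z$ is at most $n\delta$. Their distance is therefore small.

*Changing one variable.* Let $\Delta_\alpha F$ denote $F$ minus its value with $x_\alpha$ set to 0. For $\alpha\in\tau$ put $\ell_\alpha=\Delta_\alpha\log P(x_\alpha|x_{bd(\alpha)})$. Root the tree at a bag containing $cl(\alpha)\cap\tau$. By (4), $\Delta_\alpha$ of the logarithm of the root factor is $\ell_\alpha$ up to a small error.

If another bag $B$ contains $\alpha$, then $\alpha\in S_B$. Since all neighbors of $\alpha$ in $\tau$ lie in the root, $(S_B\setminus\{\alpha\})\cup U$ separates $\alpha$ from $B\setminus S_B$. By (4), this factor contributes only a small error. Thus $\max_{x_\tau}|\Delta_\alpha\log J_z-\ell_\alpha|$ is small.

Order $\tau$, and let $x^{(\alpha)}$ be $(x_\tau,z)$ with the members of $\tau$ after $\alpha$ set to 0. Telescoping shows that

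$$\max_{x_\tau}\Big|\log J_z(x_\tau)-\log J_z(0)-\sum_{\alpha\in\tau}\ell_\alpha(x^{(\alpha)})\Big|\quad\text{is small.}\tag{5}$$

*Removing the forbidden interactions.* Expand $\ell_\alpha=\sum_{D\subseteq cl(\alpha)}\phi_D$, where $\phi_D$ is $(\prod_{\beta\in D}\Delta_\beta)\ell_\alpha$ evaluated with all variables outside $D$ set to 0. If $D$ is not complete in the closure graph, it contains vertices $\beta\in\tau$ and $\gamma\notin cl(\beta)$.

Let $K=cl(\alpha)\cup cl(\beta)$. Apply (4) with its set $U$ empty. Up to uniformly small errors, $\Delta_\alpha\log P(x_K)$ equals $\ell_\alpha$ and $\Delta_\beta\log P(x_K)$ equals $\ell_\beta$. The differences commute, and $\Delta_\gamma\ell_\beta=0$. Hence $\Delta_\beta\Delta_\gamma\ell_\alpha$ is uniformly small, and so is $\phi_D$.

Delete these terms from the sum in (5), exponentiate, and normalize to obtain $Q_\tau$. The normalizing factor depends only on $pa(\tau)$, so $Q_\tau$ has the required form. Two distributions whose logarithms differ by a constant, up to an error $\theta$, are at distance at most $2\theta$. Thus $\|Q_\tau(\cdot|z)-J_z\|$ is small. □

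The exponential dependence on treewidth cannot be removed. The example reweights the phases of a ferromagnet. Jayakumar et al. (2024) study the related fact that metastable distributions nearly preserve single-variable conditionals.

**Theorem 9** *There are constants $k$ and $b>0$ with the following property. For every $0<\eta<1$ and all large $\omega$, some undirected graph $G$ of degree at most $k$, treewidth at most $\omega$ and $O_\eta(\omega)$ vertices has a $b$-positive binary distribution $P$ with $\delta_G(P)\le e^{-\omega/2}$ and $d_G(P)\ge\eta$.*

Proof — Take the expander $H$ with $\rho=1/100$. Form three layers of $N$ vertices, and join two vertices, in the same or different layers, when their positions are adjacent in $H$. This graph $G$ is triangle-free and has degree $3d$.

Use states $\pm1$. Let $\mu(x)$ be proportional to $e^{-D(x)}$, where $D(x)$ counts the edges within layers whose ends disagree. Let $\sigma_i$ be the majority sign of layer $i$, with ties decided by its first vertex. Put
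$$P(x)=\mu(x)\,(1+\sigma_1\sigma_2\sigma_3/2).$$
By symmetry this is a distribution. It is $b$-positive with $b=1/(1+3e^d)$.

Call a layer *mixed* if each sign occupies at least a quarter of it. By (3), a mixed layer has at least $dN/6$ disagreeing edges. The $P$-probability that some layer is mixed is therefore at most $\frac92\,2^Ne^{-dN/6}$.

Let $A,B,S$ be a partition with no edge from $A$ to $B$. By (3), one side, say $A$, has at most $N/100$ vertices in each layer. Nonnegativity of divergence gives
$$I(A;B|S)\le E_P\log\frac{P(x_A|x_B,x_S)}{\mu(x_A|x_S)}.$$
The ratio is always at most 3. It equals 1 when no layer is mixed, because $x_A$ then cannot change a majority. Hence $\delta_G(P)\le e^{-3N}$.

Suppose that $Q\in Global(G)$ and $\|P-Q\|<b^{3d+1}$. Every configuration of every set $cl(\alpha)$ then has positive $Q$-probability. Since $\alpha$ is independent of the other variables given $bd(\alpha)$, changing one variable preserves positivity, and so $Q$ is strictly positive. By the Hammersley–Clifford theorem (Besag 1974), $\log Q$ is a sum of functions of single edges.

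Consider the eight configurations obtained from a given one by negating whole layers. No edge meets all three layers. Hence the product of $Q$ over the four with $\sigma_1\sigma_2\sigma_3=1$ equals its product over the other four. For $P$ the ratio of these products is 81. Since $81>2^4$, one of the eight has $|Q/P-1|\ge1/3$, and it carries at least $1/16$ of their $P$-mass. Summing over these sets of eight gives $\|P-Q\|\ge1/96$.

Thus $d_G(P)$ is bounded below by a positive constant. Take the largest even $N\le\omega/3$ and apply Fact 3. □

## 6 Final Remarks

At a small fixed distance, the tolerance of a fixed chain graph is either bounded below independently of the number of states or doubly exponentially small in a power of that number. The first case holds exactly for the graphs equivalent to directed acyclic graphs. These are worst-case results, and they say nothing about how often such distributions arise. Several questions remain.

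- The exponent in Theorem 6 is located only between $1/10$ and $2n$. Its value is open even for the four-cycle.

- Theorem 6 is proved for $\eta\le10^{-10}$. Theorems 3 and 9 reach every $\eta<1$, but they use disjoint copies. It is open whether a single four-cycle has doubly exponential tolerance for $\eta$ near one.

- Theorem 9 shows that treewidth gives the right worst-case scale for $b$-positive distributions on graphs of fixed degree. A parameter that gives the right scale for each individual graph remains to be found.
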